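# Failure of uniform error bounds and of convergence of descent in polynomial vector optimization over curved cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real polynomial, the Łojasiewicz inequality gives an error bound for sublevel sets in a ball that is uniform in the level, and it forces bounded steepest descent sequences to converge. We show that both facts fail in finite-dimensional vector optimization whenever the boundary of the ordering cone has a smooth piece that is not flat. For every such cone we construct a polynomial map on $\mathbb R^3$ whose steepest descent sequences, started in an open set, are bounded and accumulate at a whole segment of global minimizers. For semidefinite cones we prove a universality theorem: every $\omega$-limit set of a polynomial vector field in a trapping ball is the cluster set of a steepest descent sequence of a polynomial map. Among semialgebraic cones, uniform error bounds and convergence hold for all semialgebraic problems (with compact graph, respectively with locally Lipschitz derivative and bounded iterates) exactly when the cone is polyhedral. In the set approach, uniform error bounds fail already for a disc-valued map with two criteria.

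**Key Words:** Error bound, sublevel set, vector optimization, set optimization, Łojasiewicz inequality, steepest descent, semidefinite cone, polyhedral cone.

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 14P10, 37C50

## 1 Introduction

Throughout, $Y$ is a Euclidean space ordered by a closed convex pointed cone $K$ with nonempty interior. Let $F:\mathbb R^n\rightrightarrows Y$ have domain $X$, and put $[F\preceq_l a]:=\{x\mid a\in F(x)+K\}$. Ha [14] gave coderivative criteria for the error bound

$$\tau\, d(x;[F\preceq_l a])\le \Big[\inf_{y\in F(x)}\Delta_{-K}(y-a)\Big]^+, \tag{1}$$

where $\Delta_{-K}$ is the Hiriart-Urruty signed distance. She also noted that the Fermat rule works against the point-based criteria at efficient solutions.

In the scalar case there is a classical remedy at critical levels. If $f$ is a continuous semialgebraic function on a closed ball, there is an increasing function $\Phi$ such that the Hausdorff distance between nonempty sets $[f\le a]$ and $[f\le b]$ is at most $|\Phi(b)-\Phi(a)|$. This is the sublevel form of the Kurdyka–Łojasiewicz inequality [7, 9, 17, 20], which underlies the convergence theory of nonconvex descent methods [1, 2]. Its vector counterpart is the following.

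**Definition 1.1.** *$F$ has a uniform error bound if there is a function $\Phi:F(X)+K\to\mathbb R$ such that*

$$d(x;[F\preceq_l a])\le\Phi(b)-\Phi(a) \tag{2}$$

*whenever $a\in F(X)+K$, $a\le_K b$ and $x\in[F\preceq_l b]$.*

No regularity of $\Phi$ is required. If (1) holds with one $\tau>0$ at all these levels, then (2) holds with a linear $\Phi$.

*The aim of this paper* is to find the ordering cones for which the scalar theory survives. Our *main results* are the following (see Section 2 for the definitions).

1. Let $K$ be *curved*, that is, let its boundary contain a smooth nonflat piece. Then some polynomial map $f:\mathbb R^3\to Y$ has no uniform error bound on a ball. Its steepest descent sequences, started in an open set, are bounded and do not converge (Theorem 3.1). This covers the three-dimensional second-order cone and the Loewner order on $2\times2$ matrices.

2. Let $V$ be a polynomial vector field on $\mathbb R^n$ with a trapping ball. There is a polynomial map from $\mathbb R^{n+1}$ to the symmetric matrices of order $4n$ with the following property. In a slab over the ball, every sequence with sufficient decrease and a critical cluster point is asymptotic to an orbit of $V$. Moreover, steepest descent produces every $\omega$-limit set of $V$ in the ball (Theorem 4.1).

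3. A semialgebraic cone is polyhedral if and only if all semialgebraic maps with compact graph have uniform error bounds. This is also equivalent to the convergence of all bounded Armijo steepest descent sequences of polynomial maps (Theorem 5.1). When the levels are sets, uniform error bounds fail even for $K=\mathbb R^2_+$ (Corollary 5.4).

Our *technique* for the first two results is to let $f$ follow a curve whose velocity turns along the boundary of $K$. The active multiplier then turns as well, and a small correction of $f$ produces a descent field that is not a gradient.

Steepest descent for vector problems is due to Fliege and Svaiter [12] and, for general cones, to Graña Drummond and Svaiter [13]. The standard results for descent methods give criticality of cluster points, and convergence under assumptions of convexity type; see also [3, 5, 8]. Error bounds for linear vector problems are studied in [15, 19]. Nonconvergent gradient trajectories are known for $C^\infty$ functions but cannot occur for analytic ones [1, 20]. We know of no earlier example for the steepest descent of a polynomial vector map. Theorem 4.1 is similar in spirit to Tao's universality results for potential wells [21], and its shadowing step is a standard argument [4]. For one-dimensional levels, the positive part of Theorem 5.1 goes back to Kurdyka [17] and to Daniilidis and Drusvyatskiy [9]; see also [10]. We prove it for polyhedral cones in order to complete the characterization.

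Section 2 contains preliminaries. Sections 3, 4 and 5 treat the three results in turn.

## 2 Preliminaries

### 2.1 Cones and the signed distance

We write $a\le_K b$ if $b-a\in K$. For sets, $A\preceq_l B$ means $B\subset A+K$ [18]. The signed distance [16] is $\Delta_U(a):=d(a;U)-d(a;Y\setminus U)$. We mostly use

$$\delta(a):=-\Delta_{-K}(-a)=-\Delta_K(a).$$

This function is concave, positively homogeneous, $1$-Lipschitz and $K$-nondecreasing. It is nonnegative exactly on $K$ and positive exactly on $\operatorname{int}K$.

Fix $e\in\operatorname{int}K$ and put $g(a):=\max\{t\mid a-te\in K\}$. Then $g$ is concave, positively homogeneous and Lipschitz. Moreover, $g(a+te)=g(a)+t$ and $K=[g\ge0]$.

**Definition 2.1.** *$K$ is curved if, near some point, its boundary is a $C^\infty$ hypersurface with nonzero second fundamental form.*

By the implicit function theorem, this means that $g$ is $C^\infty$ with nonzero Hessian near some point. After a translation along $e$, the point lies on the boundary of $K$. Near it, $\delta$ is also $C^\infty$, being the signed distance to a smooth hypersurface.

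**Proposition 2.2.** *A semialgebraic cone that is not polyhedral is curved.*

*Proof.* The semialgebraic function $g$ is $C^\infty$ on an open dense set with finitely many components. If its Hessian vanishes there, then $g$ is affine on each component. By concavity, $g$ is then the minimum of these finitely many affine functions, and $K$ is polyhedral. $\square$

### 2.2 Steepest descent

Let $f:\mathbb R^n\to Y$ have a locally Lipschitz derivative. The *steepest descent direction* [13] is

$$v(p):=\operatorname{argmin}_v\big\{\Delta_{-K}(f'(p)v)+\tfrac12|v|^2\big\}.$$

It is continuous in $p$, and by homogeneity

$$\sigma(p):=|v(p)|=\max_{|u|\le1}\delta(f'(p)u).$$

The point $p$ is *critical* if $\sigma(p)=0$. Otherwise $v(p)=-\sigma(p)u$, where $u$ is the maximizing unit vector.

A *steepest descent sequence* is given by $p_{k+1}=p_k+t_kv(p_k)$ with $0<t_k\le1$. The *Armijo rule* with parameter $\beta\in\,]0,1[$ takes the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that

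$$f(p_{k+1})\le_K f(p_k)+\beta t_kf'(p_k)v(p_k).$$

If $L$ is a Lipschitz constant of $f'$ on the segment concerned, this inequality holds for $t_k\le2(1-\beta)/L$. So Armijo steps are bounded away from zero while the iterates stay in a bounded set.

**Proposition 2.3.** *Let $(p_k)$ be an Armijo steepest descent sequence in a closed ball $X$, and let $F:=f|_X$. There is $\theta>0$ such that*

$$\theta|p_{k+1}-p_k|\le d(p_k;[F\preceq_l f(p_{k+1})])\quad\text{for all }k. \tag{3}$$

*If $F$ has a uniform error bound, then $\sum_k|p_{k+1}-p_k|<\infty$.*

*Proof.* Let $L$ be a Lipschitz constant of $f'$ on $X$ and $\sigma:=\sigma(p_k)$. Take $q\in X$ with $f(q)\le_Kf(p_{k+1})$, and put $s:=|q-p_k|$. Then

$$\beta t_k\sigma^2\le\delta(f(p_k)-f(q))\le\sigma s+Ls^2/2.$$

Since $t_k\le1$, this gives $s\ge\theta t_k\sigma$, where $\theta+L\theta^2/2=\beta$. This proves (3).

A cluster point $\bar p$ satisfies $f(\bar p)\le_Kf(p_k)$ for all $k$, and (2) makes $\Phi$ nondecreasing. Summing (3) therefore gives $\theta\sum_k|p_{k+1}-p_k|\le\Phi(f(p_0))-\Phi(f(\bar p))$. $\square$

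### 2.3 Semialgebraic families

In Section 5 we use cylindrical cell decomposition, $C^1$ stratification and semialgebraic choice [6, 11]. A semialgebraic function is $C^1$ off a set of smaller dimension, and the boundary of a semialgebraic set is a null set. These tools apply to families. If the data depend semialgebraically on parameters, then so do the partitions and selections, and the number of pieces is bounded independently of the parameters.

## 3 Failure of error bounds and of convergence for curved cones

Points of $\mathbb R^3$ are written $p=(x,y,r)$.

**Theorem 3.1.** *Suppose that $K$ is curved. There are a polynomial map $f:\mathbb R^3\to Y$ and a nonempty open set $U\subset\mathbb R^3$ with the following properties.*

(a) *$f(\mathbb R^3)\subset K$, and $f=0$ on the plane $r=0$.*

(b) *Let $(p_k)$ be a steepest descent sequence with $p_0\in U$, whose steps follow the Armijo rule or satisfy $\inf_kt_k>0$. Then $(p_k)$ is bounded, and every point of $[-1,1]\times\{(0,0)\}$ is a cluster point.*

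(c) *The restriction of $f$ to some closed ball has no uniform error bound.*

By (a), the points of the segment are global ideal minimizers. In particular they are Pareto, Henig properly and super efficient solutions.

We first describe the field that the method will follow. For $r>0$ put $z:=(y-r)/r^2$ and

$$
\begin{aligned}
h&:=\int_0^z(1+2r\zeta)\big[(x+6)(1-\zeta^2)+r^{12}(1+\zeta)\big]\,d\zeta,\\
\nu&:=(2x+z+6)(1-z^2)+r^{12},\\
W&:=(\partial_xh,\ \partial_yh,\ r^{-2}\nu).
\end{aligned}
$$

Partial derivatives always refer to the coordinates $(x,y,r)$. For small $\bar r>0$ let

$$
\begin{aligned}
\mathcal R&:=\{|x|\le2,\ |z|\le1,\ 0<r\le\bar r\},\\
\mathcal R'&:=\{|x|\le3,\ |z|\le2,\ 0<r\le2\bar r\},\\
U&:=\{-1<x<0,\ -\tfrac34<z<-\tfrac12,\ 0<r<\bar r\}.
\end{aligned}
$$

Constants in $O(\cdot)$ do not depend on $\bar r$, which we decrease when necessary. We have $\nabla z=r^{-2}(0,1,-1-2rz)$. Hence each differentiation of a polynomial in $(x,z,r)$ costs at most a factor $O(r^{-2})$ on $\mathcal R'$. In particular,

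$$|W|=O(r^{-2}),\quad \|W'\|=O(r^{-4})\ \text{ on }\mathcal R',\qquad W_3\ge r^{10}\ \text{ on }\mathcal R. \tag{4}$$

**Proposition 3.2.** *There is a polynomial map $f$ satisfying Theorem 3.1(a) such that*

$$v(p)=-c(r)\,r^{46}\big(W(p)+O(r^{11})\big)\quad\text{on }\mathcal R, \tag{5}$$

*where $c(r)$ lies between two positive constants.*

*Proof. Construction.* Choose a point $a$ as in Definition 2.1 and $b\in Y$ such that $\psi(r):=g(a+rb)$ has $\psi''(0)<0$. For $r$ near $0$ put

$$\kappa(r):=a+rb-\psi(r)e,\qquad \alpha(r):=-\psi''(r)>0,\qquad\gamma(r):=\int_0^rs\,\kappa(s)\,ds.$$

Then $\kappa(r)$ lies on the boundary of $K$, and $\kappa''=\alpha e$. With $N:=46$ define

$$P:=\frac{r^{N-2}\nu-\partial_r(r^Nh)}{\alpha(r)},\qquad \tilde f:=\gamma(r)+P\,\kappa'(r)+r^Nh\,e.$$

Differentiation, using $\kappa''=\alpha e$, gives

$$\tilde f'(p)u=ru_3\,\kappa(r)+\langle\nabla P,u\rangle\,\kappa'(r)+r^N\langle W,u\rangle\,e. \tag{6}$$

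On $\mathcal R$ we have $\nabla P=O(r^{N-4})$.

The functions $r^8h$ and $r^6\nu$ are polynomials in $(x,y,r)$. So $\tilde f$ is a polynomial in $(x,y)$ whose coefficients are smooth functions of $r$ near $0$, and the coefficients of $\tilde f-\gamma$ are $O(|r|^{N-9})$. Replace each coefficient of $\tilde f$ by its Taylor polynomial of degree $2N$, and call the resulting polynomial map $f_0$. It vanishes for $r=0$.

*Property (a).* The measure $|s|\,ds$ between $0$ and $r$ has mass $r^2/2$. After normalization it has mean $2r/3$ and variance $r^2/18$. Let $\bar\psi$ be the mean of $\psi$ for this probability measure. Since $\psi''(0)<0$,

$$g(\gamma(r))=\tfrac{r^2}2\big(\psi(2r/3)-\bar\psi\big)\ge c_1r^4$$

for small $|r|$ and some $c_1>0$. As $g$ is Lipschitz, there are a constant $C_1$ and a positive integer $D$ such that

$$g(f_0(p))\ge c_1r^4-C_1|r|^5(1+|p|^2)^D\quad\text{for all }p\in\mathbb R^3.$$

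For $|r|$ bounded away from $0$, this follows simply from polynomial growth.

Put $S:=|r|(1+|p|^2)^D$. If $S\le c_1/C_1$, then $g(f_0)\ge0$. Otherwise $g(f_0)\ge-C_1S^5\ge-C_2S^{100}$ for a suitable $C_2>0$. Hence the polynomial map

$$f:=f_0+C_2S^{100}e$$

satisfies (a). Moreover, $f'=\tilde f'+O(r^{2N})$ on $\mathcal R$.

*The descent direction.* Put $c(r):=\langle\nabla\delta(\kappa(r)),e\rangle\in[\delta(e),|e|]$. Since $\delta\circ\kappa=0$, we have $\langle\nabla\delta(\kappa),\kappa'\rangle=0$. By homogeneity and Taylor's formula,

$$\delta(s\kappa+w)=\langle\nabla\delta(\kappa),w\rangle+O(|w|^2/s)$$

for $s>0$ and small $|w|/s$.

Let $u$ be a unit vector with $u_3\ge r^{13}$. In view of (6), we can apply this formula with $s=ru_3\ge r^{14}$ and $|w|=O(r^{N-4})$. It gives

$$\delta(f'(p)u)=c(r)r^N\big(\langle W,u\rangle+O(r^{24})\big). \tag{7}$$

If $u_3<r^{13}$, add $(r^{14}-ru_3)\kappa\in K$ to $f'(p)u$. Monotonicity of $\delta$ shows that (7) then holds with "$\le$".

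By (4), the vector $u^0:=W/|W|$ satisfies $u^0_3\ge r^{13}$. Therefore

$$\sigma(p)=c(r)r^N\big(|W|+O(r^{24})\big)>0,$$

and the maximizing unit vector $u^*$ satisfies $\langle W,u^*\rangle\ge|W|-O(r^{24})$. It follows that

$$|W|^2|u^*-u^0|^2=2|W|\big(|W|-\langle W,u^*\rangle\big)=O(r^{22}).$$

Since $v=-\sigma u^*$, we obtain (5). $\square$

The next proposition shows that $W$ produces a relaxation oscillation, and that the oscillation tolerates the error in (5).

**Proposition 3.3.** *For each $C_0>0$ the following holds if $\bar r$ is small enough. Let $p(\tau)$ be a piecewise affine curve in $\mathcal R'$, defined on $[0,T]$ or $[0,\infty[$, with $p(0)\in U$. Suppose that its one-sided derivatives satisfy*

$$|\dot p+r^4W(p)|\le C_0r^{15}. \tag{8}$$

*Then the curve stays in $\mathcal R$, and $r^{12}/2\le\frac d{d\tau}(1/r)\le12$. If it is defined on $[0,\infty[$, then $x$ takes each of the values $1$ and $-1$ at arbitrarily large times.*

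*Proof.* From $r^2\dot z=\dot y-(1+2rz)\dot r$ and (8) we get

$$
\begin{aligned}
\dot x&=-r^4\big(z-z^3/3+O(r)\big),\\
\dot z&=(1+2rz)\big[(1-z^2)(x+z)-r^{12}z\big]+O(r^{13}),\\
\tfrac d{d\tau}(1/r)&=\nu+O(r^{13}).
\end{aligned} \tag{9}
$$

On $\mathcal R$ the last equation gives

$$r^{12}/2\le\tfrac d{d\tau}(1/r)\le11(1-z^2)+2r^{12}. \tag{10}$$

At $z=\pm1$ the derivative $\dot z$ points strictly inwards. So the curve can leave $\mathcal R$ only through $|x|=2$.

*Claim.* Suppose that at some time $-\frac32\le x\le0$, $-\frac34\le z\le-\frac12$ and $r=\rho\le\bar r$. Then, unless its interval of definition ends first, the curve passes through $x=1$ and reaches in finite time a point with $0\le x\le\frac32$ and $z=\frac12$. Meanwhile $|x|<2$ and $r>\rho/2$.

We argue up to the first time at which $|x|=2$ or $r=\rho/2$. The estimates will show that this time is not reached. Put $w:=1+z$. While $0\le w\le\frac12$, (9) gives

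$$\tfrac13r^4\le\dot x\le r^4,\qquad \dot w=\vartheta\,w(x-1+w)+\eta,$$

where $1\le\vartheta\le3$ and $c_2\rho^{12}\le\eta\le2\rho^{12}$ for an absolute constant $c_2>0$. Below, $o(1)$ refers to $\rho\to0$. There are four stages.

*Stage 1: until $w=\rho^6$.* While $x\le\frac14$ and $w\ge\rho^6$, we have $\dot w\le-w/5$. So this stage lasts a time $O(\log(1/\rho))$, during which $x$ increases by $o(1)$ and $\int w\,d\tau=O(1)$.

*Stage 2: until $x=1$.* While $w\le\rho^5$ and $x\le1$, we have $\dot x\ge\rho^4/48$ and $\dot w\le4\rho^{10}$. This can last only a time $O(\rho^{-4})$, so $w$ stays $O(\rho^6)$ and does not reach $\rho^5$. Thus $x$ reaches $1$, and $\int(w+\rho^{12})\,d\tau=o(1)$.

*Stage 3: until $w=\frac12$.* Now $x\ge1$ and $\dot w\ge w(x-1)+w^2+c_2\rho^{12}$. The stage is therefore finite, and

$$\int(w+\rho^{12})\,d\tau\le\int_0^{1/2}\frac{w+\rho^{12}}{w^2+c_2\rho^{12}}\,dw=O(\log(1/\rho)).$$

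If $x$ reaches $\frac54$, then $\dot w\ge w/4+c_2\rho^{12}$ afterwards, and the remaining time is $O(\log(1/\rho))$. Hence $1\le x\le\frac54+o(1)$ throughout.

*Stage 4: from $z=-\frac12$ to $z=\frac12$.* While $x\ge\frac34$, (9) gives $\dot z\ge\frac18$. So the stage lasts at most a time $8$, and $x$ changes by $o(1)$.

By (10), the total increase of $1/r$ is $O(\log(1/\rho))$, which is less than $1/\rho$. This proves the claim.

All the estimates used are unchanged under $(x,z)\mapsto(-x,-z)$, so the reflected claim holds too. The end point of each claim is an admissible starting point for the other. Applying them alternately proves the proposition. $\square$

*Proof of Theorem 3.1.* Take $f$ from Proposition 3.2, so that (a) holds. Suppose that $p_0\in U$ and $p_0,\dots,p_k\in\mathcal R$. For $j\le k$, traverse the segment $[p_j,p_{j+1}]$ at constant speed in the time $t_jc(r_j)r_j^{42}$.

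By (4) and (5), this segment has length $O(r_j^{44})$ and lies in $\mathcal R'$. The resulting polygon satisfies (8) with a constant $C_0$ independent of $\bar r$ and of the steps. Proposition 3.3 gives $p_{k+1}\in\mathcal R$. By induction, the whole sequence stays in the bounded set $\mathcal R$.

The total time is infinite. Otherwise $1/r$ would be bounded, and the times $t_jc(r_j)r_j^{42}$ would be bounded away from zero, a contradiction. Now $\frac d{d\tau}(1/r)\ge r^{12}/2$ gives $r_k\to0$. Hence $y_k\to0$ and $|p_{k+1}-p_k|\to0$. Since the polygon passes between $x=-1$ and $x=1$ infinitely often, (b) follows. Finally, (c) follows from (b) and Proposition 2.3. $\square$

**Remark 3.4.** Curvature enters through the division by $\alpha$ in the definition of $P$. This division allows the third component of $W$ to be prescribed independently of $h$. We have not tried to minimize the degree of $f$.

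## 4 Universality of descent for the semidefinite cone

In this section $Y=\mathbb S^{4n}$ is the space of symmetric matrices of order $4n$ with the Frobenius norm, and $K$ is the positive semidefinite cone. On $K$, the function $\delta$ is the smallest eigenvalue. A sequence has *sufficient decrease* with constant $\beta>0$ if

$$f(p_{k+1})+\beta|p_{k+1}-p_k|^2I\le_Kf(p_k)\quad\text{for all }k. \tag{11}$$

This is the vector form of the decrease condition of [2]. It holds for Armijo steepest descent. It also holds for proximal steps that minimize $\Delta_{-K}(f(p)-f(p_k))+\beta|p-p_k|^2$ over a set containing $p_k$.

Let $V$ be a polynomial vector field on $\mathbb R^n$. A closed ball $B$ is *trapping* if $V$ points strictly inwards on its boundary. We write $\omega(q)$ for the $\omega$-limit set of the orbit of $V$ through $q$, and $p=(x,r)\in\mathbb R^n\times\mathbb R$.

**Theorem 4.1.** *Let $V$ be a polynomial vector field on $\mathbb R^n$ with a trapping ball $B$. There is a polynomial map $f:\mathbb R^{n+1}\to\mathbb S^{4n}$ with the following properties.*

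(a) *For each $\beta>0$ there is $\bar r>0$ such that the following holds. Let $(x_k,r_k)$ be a sequence in $B\times[-\bar r,\bar r]$ with $r_0>0$ that satisfies (11) and has a critical cluster point. Then $r_k$ is positive and decreases to $0$, and there is a solution $\xi$ of $\dot\xi=V(\xi)$ with*

$$x_k-\xi\big(\log(r_0/r_k)\big)\to0.$$

*The cluster set of the sequence is $\omega(\xi(0))\times\{0\}$.*

(b) *For every $q\in\operatorname{int}B$ and every sufficiently small constant step, some bounded steepest descent sequence of $f$ has cluster set $\omega(q)\times\{0\}$.*

We may assume that $B$ is centered at the origin. Choose a globally Lipschitz field that equals $V$ on $2B$. Let $L$ be its Lipschitz constant and $\Psi_s$ its flow. Fix an integer $M\ge L+1$ and put $N:=M+4$.

For polynomials $h,\mu$ in $(x,r)$ define

$$A:=\begin{pmatrix}r&(r^2+\mu)/2\\(r^2+\mu)/2&r^3/3+r\mu+h\end{pmatrix}.$$

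Direct multiplication gives

$$dA=\begin{pmatrix}1&0\\r&1\end{pmatrix}\begin{pmatrix}dr&d\mu/2\\d\mu/2&\mu\,dr+dh\end{pmatrix}\begin{pmatrix}1&r\\0&1\end{pmatrix}. \tag{12}$$

Let $f$ be block diagonal with $2n$ such blocks, one for each $i\le n$ and each sign, where

$$h=\pm r^Nx_i,\qquad\mu=\pm r^{N-1}\big(V_i(x)-Nx_i\big)+r^{N+M-1}.$$

For these choices

$$\mu\,dr+dh=r^N\Big[\pm\Big(dx_i+V_i(x)\frac{dr}r\Big)+r^M\frac{dr}r\Big]. \tag{13}$$

**Proposition 4.2.** *Given $\beta>0$, the following holds for small $\bar r$.*

(a) *$f$ has no critical point in $B\times\,]0,\bar r]$.*

(b) *Let $p=(x,r)\in B\times\,]0,\bar r]$ and $p^+=(x^+,r^+)\in2B\times[-2\bar r,2\bar r]$ satisfy $f(p^+)+\beta|p^+-p|^2I\le_Kf(p)$. Then $\tau:=1-r^+/r$ satisfies*

$$0\le\tau\le r^M,\qquad\|x^+-x-\tau V(x)\|_\infty\le\tau r^M. \tag{14}$$

*Moreover, $x^+\in B$.*

*Proof.* (a) Evaluate (12) on $u=(-V(x),r)$. The middle matrix has diagonal entries $r$ and $r^{N+M}$, and off-diagonal entries $O(r^{N-1})$. Its determinant is $r^{2M+5}-O(r^{2M+6})>0$. So $f'(p)u$ is positive definite.

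(b) For a block $A$ and $s\in\mathbb R$ put

$$\ell_s:=(-s,1)\,A\,(-s,1)^\top=\tfrac13\big((r-s)^3+s^3\big)+\mu\,(r-s)+h.$$

For $|s|\le\bar r$, the Hessian of $\ell_s$ on $2B\times[-2\bar r,2\bar r]$ is $O(\bar r)$. Fix $s$ equal to the last coordinate of $p$. Then $d\ell_s(p)=\mu\,dr+dh$, and the hypothesis gives $\ell_s(p^+)-\ell_s(p)\le-\beta|p^+-p|^2$. By Taylor's formula and (13),

$$r^N\big[\pm\big(x_i^+-x_i-\tau V_i(x)\big)-\tau r^M\big]\le-\tfrac\beta2|p^+-p|^2$$

for all $i$ and both signs. This gives $\tau\ge0$ and the second inequality of (14).

Since $|p^+-p|\ge r\tau$, averaging the two signs also gives $\tau\le(2/\beta)r^{N+M-2}\le r^M$. Finally,

$$|x^+|^2\le|x|^2+\tau\big(2\langle x,V(x)\rangle+O(\bar r)\big).$$

The bracket is negative in a fixed neighborhood of the boundary of $B$. Elsewhere the step is too short to leave $B$. $\square$

*Proof of Theorem 4.1.* (a) By Proposition 4.2(b), $r_k$ is positive and nonincreasing. Since there is a critical cluster point, Proposition 4.2(a) forces $r_k\to0$.

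Put $s_k:=\log(r_0/r_k)$. Then $s_k\to\infty$ and $s_{k+1}-s_k=\tau_k+O(\tau_k^2)\to0$. By (14),

$$|x_{k+1}-\Psi_{s_{k+1}-s_k}(x_k)|\le C\,(s_{k+1}-s_k)\,r_0^Me^{-Ms_k}.$$

Here and below the constants do not depend on the sequence. So the points $q_k:=\Psi_{-s_k}(x_k)$ satisfy

$$|q_{k+1}-q_k|\le C\,(s_{k+1}-s_k)\,r_0^Me^{Ls_{k+1}-Ms_k}.$$

As $M\ge L+1$, comparison with an integral shows that $q_k$ converges to a point $q_\infty$, with

$$|q_k-q_\infty|\le C'r_0^Me^{-(M-L)s_k}. \tag{15}$$

Put $\xi(s):=\Psi_s(q_\infty)$. Then $|x_k-\xi(s_k)|\le C'r_k^M$. For small $\bar r$ the curve $\xi$ stays in $2B$ for $s\ge0$, so it solves $\dot\xi=V(\xi)$. Since $s_k\to\infty$ with increments tending to $0$, the cluster set of $(x_k)$ is $\omega(q_\infty)$.

(b) Take $\beta=\frac12$ and a corresponding $\bar r\le\frac12$. Let $L_f$ be a Lipschitz constant of $f'$ on $2B\times[-1,1]$, and fix a step $0<t\le\min\{1,1/L_f\}$.

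For $p\in B\times\,]0,\bar r]$, (12) and (13) give $\sigma(p)=O(r^{N-1})$. So $p^+:=p+tv(p)$ lies in $2B\times[-2\bar r,2\bar r]$. Moreover,

$$\delta(f(p)-f(p^+))\ge t\sigma^2-\tfrac12L_ft^2\sigma^2\ge\tfrac12|p^+-p|^2.$$

By Proposition 4.2(b), a steepest descent sequence starting in $B\times\,]0,\bar r]$ stays there and satisfies (11). Taking traces in (11) gives $\sum_k\sigma(p_k)^2<\infty$. Its cluster points are therefore critical, and (a) applies.

Fix $r_0\in\,]0,\bar r]$ with $C'r_0^M<d(q;\mathbb R^n\setminus B)$, and regard $q_k$ and $r_k$ as functions of $x_0\in B$. They are continuous, and $r_k\to0$ uniformly by Dini's theorem. By (15), $q_\infty$ is continuous in $x_0$, and $|q_\infty-x_0|\le C'r_0^M$.

Thus $x_0\mapsto q+x_0-q_\infty(x_0)$ maps $B$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, we have $q_\infty=q$. $\square$

**Example 4.3.** For $V(x)=(1-|x|^2)x+(-x_2,x_1)$ on $\mathbb R^2$ and $q\ne0$, the cluster set is a circle. The Lorenz system also has a trapping ball. So each of its $\omega$-limit sets is the cluster set of a steepest descent sequence of one polynomial map $\mathbb R^4\to\mathbb S^{12}$.

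## 5 A criterion for uniform error bounds

### 5.1 The vector approach

**Theorem 5.1.** *Suppose that $K$ is semialgebraic. The following assertions are equivalent.*

(a) *$K$ is polyhedral.*

(b) *Every semialgebraic map $F:\mathbb R^n\rightrightarrows Y$ with compact graph, for any $n$, has a uniform error bound.*

(c) *For every semialgebraic $f:\mathbb R^n\to Y$ with locally Lipschitz derivative, every bounded Armijo steepest descent sequence has finite length.*

(d) *For every polynomial $f:\mathbb R^3\to Y$, every bounded Armijo steepest descent sequence converges.*

The implication from (a) to (b) needs two propositions. In both, $\mathbb R^m$ is ordered coordinatewise, and the data may depend on parameters as in Section 2.3.

**Proposition 5.2.** *Let $E$ be a semialgebraic $C^1$ submanifold of a Euclidean space. Let $G:E\to\mathbb R^m$ and $\phi:E\to\mathbb R$ be semialgebraic and $C^1$. Suppose that $dG(u)\ge0$ implies $d\phi(u)\ge0$ for every tangent vector $u$. Then $E$ has a finite semialgebraic partition such that, on each piece, $G(a)\le G(b)$ implies $\phi(a)\le\phi(b)$.*

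*Proof.* We use induction on $d:=\dim E$, the case $d=0$ being trivial. The hypothesis passes to submanifolds. So semialgebraic subsets of smaller dimension are handled by stratification and induction, and may be discarded.

By the theorems of Farkas and Carathéodory, at each point $d\phi$ is a combination with positive coefficients of linearly independent $dG_i$, $i\in J$. After partitioning, $J$ is constant, and we drop the other components of $G$. Complete the remaining ones by ambient coordinates to a local chart. This map has finite fibers, so after a further partition it is injective.

We may thus assume that $E\subset\mathbb R^d$ is open and $G(a)=(a_1,\dots,a_m)$, with $\partial_i\phi>0$ for $i\le m$ and $\partial_i\phi=0$ for $i>m$. If $m<d$, then on each open cylindrical cell $\phi$ depends only on $G$, because the fibers are connected. Induction then applies to the base of the cell.

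Let $m=d$ and write $a=(\hat a,a_d)$. Apply the induction hypothesis, with one extra parameter, to the pair $(\hat a,\phi)$ on the slices $a_d=\text{const}$. Apply it also to the pair $(\hat a,-a_d)$ on the level sets of $\phi$. After refinement, we may assume that $E$ is an open cell on which $\hat a\le\hat b$ implies:

(i) if $a_d=b_d$, then $\phi(a)\le\phi(b)$;

(ii) if $\phi(a)=\phi(b)$, then $a_d\ge b_d$.

The fibers $I_{\hat a}$ of $E$ are open intervals. Choose a semialgebraic section $\theta(\hat a)\in I_{\hat a}$. Its graph has dimension $d-1$, so the base has a partition such that:

(iii) over each piece, $\phi$ is nondecreasing on the graph of $\theta$.

Let $a\le b$ lie over the same piece, and suppose that $\phi(a)>\phi(b)$. Put $\chi(s,t):=\phi(\hat a,s)-\phi(\hat b,t)$ on $I_{\hat a}\times I_{\hat b}$. By (i), $a_d<b_d$. By (ii), $\chi$ has no zero on the convex set $\{s<t\}$, so it is positive there.

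If the two intervals share a point $t$, then (i) and $\partial_d\phi>0$ give $\chi(s,t)<0$ for $s<t$, a contradiction. If they are disjoint, then $\theta(\hat a)<\theta(\hat b)$, and the positivity of $\chi$ contradicts (iii). $\square$

**Proposition 5.3.** *Let $q_1,\dots,q_s:\mathbb R^m\to\mathbb R$ be semialgebraic and bounded uniformly in the parameters. Let $w:\mathbb R^m\to\mathbb R_+$ be semialgebraic and bounded for each value of the parameters. Suppose that for almost every $a$ the set $\operatorname{conv}\{\nabla q_j(a)\}$ contains a vector $\ge w(a)e_1$, where $e_1$ is the first unit vector.*

*Then there is a nondecreasing semialgebraic function $\Theta:\mathbb R^m\to\mathbb R$, bounded uniformly in the parameters, with $\partial_1\Theta\ge w$ almost everywhere.*

*Proof.* We use induction on $m$. Let $E$ be an open semialgebraic set of full measure on which all $q_j$ are $C^1$ and the hypothesis holds.

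For $a\in E$, take a vector $\zeta\ge w(a)e_1$ in the convex hull and an index $j$ with $\partial_1q_j(a)\ge w(a)$. Move from $\zeta$ towards $\nabla q_j(a)$. The first coordinate stays at least $w(a)$. So $a$ belongs to one of the following semialgebraic sets:

- $A_j$, the set of points of $E$ where $\nabla q_j\ge we_1$;
- $B_l$, $2\le l\le m$, the set of points of $E$ where the convex hull contains a vector $\ge we_1$ whose $l$-th coordinate is zero.

It suffices to treat each of these sets and add the resulting functions.

By Proposition 5.2, $\operatorname{int}A_j$ is a finite union of pieces $Z$ on which $q_j$ is nondecreasing. Consider

$$a\mapsto\sup\{q_j(b)\mid b\in Z,\ b\le a\},$$

with the value $\inf q_j$ when the set is empty. This function is bounded and nondecreasing, and it equals $q_j$ on $Z$. Its first partial derivative is therefore at least $w$ almost everywhere on $Z$. This also settles the case $m=1$.

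For $B_l$, let $\hat a$ denote $a$ without its $l$-th coordinate. On the projection of $B_l$, let $\hat w(\hat a)$ be the supremum of $w$ over the fiber of $B_l$. Choose a semialgebraic section $a_l=\theta(\hat a)$ of $B_l$ on which $w\ge\hat w/2$, and put $\hat q_j(\hat a):=2q_j(\hat a,\theta(\hat a))$. Off the projection put $\hat w=\hat q_j=0$.

Where $\theta$ is $C^1$, the chain rule turns a convex combination $\zeta$ of the $\nabla q_j$ into the convex combination $2\hat\zeta+2\zeta_l\nabla\theta$ of the $\nabla\hat q_j$. Since we may take $\zeta_l=0$, the data $\hat q_j,\hat w$ satisfy the hypothesis in $m-1$ variables. The function of $\hat a$ supplied by induction serves for $B_l$. $\square$

*Proof of Theorem 5.1.* Proposition 2.3 shows that (b) implies (c), and (c) clearly implies (d). Proposition 2.2 and Theorem 3.1 show that (d) implies (a).

Assume (a). Then $K=T^{-1}(\mathbb R^m_+)$ for a linear map $T$. Replacing $F$ by $T\circ F$, we may take $K=\mathbb R^m_+$. Let $X$ lie in a closed ball $B$ of radius $R$. For $\varepsilon>0$, $a\in\mathbb R^m$ and $p\in B$ put

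$$H_\varepsilon(a,p):=-\min\Big\{2R,\ \min_{(x,y)\in\operatorname{gr}F}\big(|p-x|+\varepsilon^{-1}\max_i[y_i-a_i]^+\big)\Big\}.$$

This semialgebraic function is nondecreasing and $\varepsilon^{-1}$-Lipschitz in $a$, and $1$-Lipschitz in $p$. By compactness, $H_\varepsilon(a,p)\to-d(p;[F\preceq_l a])$ as $\varepsilon\to0$, for each $a\in F(X)+K$.

Treat $\varepsilon$ as the parameter and fix $i\le m$. Let $w_i(a):=\sup_p\partial_i^+H_\varepsilon(a,p)$, where $\partial_i^+$ is the right derivative in $a_i$. As in the scalar arguments [9, 17], choose a semialgebraic map $p(a)$ at which this derivative is at least $w_i(a)/2$. Put $Q(a):=H_\varepsilon(a,p(a))$. For $u\ge0$ and $t>0$,

$$H_\varepsilon(a+tu_ie_i,p(a))\le H_\varepsilon(a+tu,p(a))\le Q(a+tu)+|p(a+tu)-p(a)|.$$

Let $q_j$ be the $2^n$ uniformly bounded functions $2(Q\pm p_1\pm\dots\pm p_n)$. Subtract $Q(a)$, divide by $t$ and let $t\to0$. Wherever $Q$ and $p$ are differentiable, we obtain

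$$u_iw_i(a)\le\max_j\langle\nabla q_j(a),u\rangle\quad\text{for all }u\ge0.$$

By separation, $\operatorname{conv}\{\nabla q_j(a)\}$ contains a vector $\ge w_i(a)e_i$. Apply Proposition 5.3 for each $i$ and add the results. This gives a nondecreasing function $\Theta_\varepsilon$ with $\partial_i\Theta_\varepsilon\ge w_i$ almost everywhere for all $i$. Its oscillation is bounded by a constant $C$ independent of $\varepsilon$.

Let $a^0\le\dots\le a^k$ lie in $F(X)+K$, and let $x_j\in[F\preceq_l a^j]$. Join the points $a^j$ by an increasing polygon with sides parallel to the axes. For almost every translate of this polygon, the inequalities $\partial_i\Theta_\varepsilon\ge w_i$ hold almost everywhere on its sides.

The increment of a nondecreasing function dominates the integral of its derivative. Integrating along the translated polygon and letting the translation tend to zero, we get

$$\sum_{j=1}^k\big[H_\varepsilon(a^j,x_j)-H_\varepsilon(a^{j-1},x_j)\big]\le C.$$

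As $\varepsilon\to0$ this becomes $\sum_jd(x_j;[F\preceq_l a^{j-1}])\le C$.

Define $\Phi(b)\in[0,C]$ as the supremum of these sums over all such chains ending at $b$ and all choices of the $x_j$. Appending $b$ to the chains that end at $a$ gives (2). $\square$

### 5.2 The set approach

When the levels are sets, polyhedrality of $K$ no longer helps. Disc-valued maps, of the kind used in the examples of [14], already show this. Put $[F\preceq_l A]:=\{x\mid F(x)\preceq_l A\}$.

**Corollary 5.4.** *Let $K=\mathbb R^2_+$. There is a map $F$ on a closed ball $X\subset\mathbb R^3$, whose values are discs with polynomial center and radius, with the following property. No real function $\Phi$ on the values of $F$ satisfies*

$$d(x;[F\preceq_l F(x')])\le\Phi(F(x))-\Phi(F(x'))\quad\text{whenever }F(x')\preceq_l F(x).$$

*Proof.* Let $D(c,\varrho)$ be the closed disc with center $c$ and radius $\varrho$. By separation, $D(c,\varrho)\preceq_lD(c',\varrho')$ if and only if $(c'-c,\varrho'-\varrho)$ lies in

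$$\hat K:=\{(c,\varrho)\in\mathbb R^2\times\mathbb R\mid\varrho\le\langle\lambda,c\rangle\text{ for all unit vectors }\lambda\in\mathbb R^2_+\}.$$

This closed convex cone is pointed and has nonempty interior. For $c\in-\operatorname{int}\mathbb R^2_+$ its boundary is given by $\varrho=-|c|$, so it is curved.

Take $f=(c,\varrho)$ from Theorem 3.1 for the cone $\hat K$, and a ball $X$ containing a nonconvergent Armijo sequence. Add a constant to $\varrho$ to make it positive on $X$, and put $F(x):=D(c(x),\varrho(x))$. The proof of Proposition 2.3 uses $\Phi$ only at values of the map. A function $\Phi$ as in the statement would therefore give the sequence finite length, a contradiction. $\square$

**Remark 5.5.** Our results leave open the cones that are neither polyhedral nor curved. By Proposition 2.2, no such cone is semialgebraic. We also do not know whether Theorem 4.1(b) holds for a single cone independent of $n$.
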